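\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\Isom}{\mathrm{Isom}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\diam}{\mathrm{diam}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Isometry Invariance\\ for Geometric Scattering on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geometric scattering transform is a model for convolutional networks on a compact
Riemannian manifold. Perlmutter, Wolf, and Hirn showed that it is invariant to isometries up
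to the scale of its low-pass filter. Their proof combines H\"ormander's local Weyl law, a
gradient estimate of Shi and Xu, and a heat kernel estimate of B\'erard, Besson, and Gallot.
We give a short, self-contained proof. In a suitable eigenbasis an isometry acts by scalars.
These scalars can be measured in the supremum norm, where the size of the eigenfunctions
cancels, and what remains is one application of the second derivative test to Bochner's
identity. The argument yields an explicit constant and a sharper dependence on the scale. We
also recover the same authors' two commutator estimates for diffeomorphisms.
\end{abstract}

\section{Introduction}

A useful representation of data should react weakly to changes that have no bearing on the
task at hand, such as a small shift of an image. Convolutional networks achieve this in
practice by alternating filters with pointwise nonlinearities and then averaging. The
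scattering transform of \citet{mallat} is a network of this kind with prescribed filters, for
which insensitivity to translations and small deformations can be proved.

Geometric deep learning \citep{bronstein} asks for similar guarantees on graphs and manifolds.
Scattering transforms on graphs were constructed by \citet{gama}, \citet{zou}, and
\citet{gao}. On compact manifolds, \citet{pwh} built a \emph{geometric scattering transform}
from functions of the Laplace--Beltrami operator. Their main result, Theorem~4.2 of that
paper, bounds the effect of an isometry by its largest displacement times a factor that decays
with the averaging scale. The wavelet case was developed further, with the same rate, by
\citet{pgwh}, and nonwindowed variants were studied by \citet{chua}. \citet{chew} used the
spectral gap to obtain invariance at large scales on general measure spaces, a setting that
has no notion of displacement.

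The original proof bounds the gradient of the kernel of the low-pass filter, and it imports
three results to do so. The local Weyl law of \citet{hormander} controls the supremum of each
eigenfunction. The estimate of \citet{shixu}, proved with Green's functions and Yau's gradient
estimate, controls its gradient. The heat kernel bound of \citet{bbg} then sums the resulting
series over the spectrum.

In this paper, we diagonalize the isometry together with the Laplacian
(Section~\ref{sec:ops}). The operator to be estimated then becomes diagonal, which has two
consequences (Section~\ref{sec:transform}). Its norm is a supremum instead of a sum, so no heat
kernel bound or eigenvalue count is needed. Its entries do not depend on how the eigenfunctions
are normalized, so the local Weyl law is not needed either. Only the gradient estimate remains,
and we prove it in a few lines. The complete argument consists of Proposition~\ref{prop:diag},
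the proof of Theorem~\ref{thm:main}, and Appendix~\ref{app:grad}. Section~\ref{sec:stability}
is a supplement, in which the same gradient estimate gives the two diffeomorphism theorems of
\citet{pwh}.

Our contribution is the use of the joint eigenbasis and the cancellation that it permits. The
reduction from the network to its low-pass filter comes from \citet{mallat} and \citet{pwh}.
The gradient estimate is known, and \citet[Corollary~1.3]{atw} obtain it with a better constant
by stochastic analysis. Our proof of it is the classical maximum principle method of Bernstein,
which was applied to eigenfunctions by \citet{liyau} and \citet{kroger}, among others.

\subsection{Notation}

Throughout, $\M$ is a connected, compact, smooth Riemannian manifold of dimension $d\geq1$ with
no boundary, and $r$ is its distance function. Functions are complex valued, and
$|\nabla u|^2=|\nabla\operatorname{Re}u|^2+|\nabla\operatorname{Im}u|^2$. We list the
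eigenvalues of $-\Delta$ with multiplicity as $0=\lambda_0<\lambda_1\leq\lambda_2\leq\cdots$,
and write $\Lambda$ for the set of their values. The space $\Lb^2(\M)$ is the orthogonal sum of
the eigenspaces $E_\lambda$, $\lambda\in\Lambda$. Each $E_\lambda$ consists of smooth functions
and has finite dimension $m(\lambda)$, and $\pi_\lambda$ is the orthogonal projection onto it.

The groups of isometries and diffeomorphisms are $\Isom(\M)$ and $\Diff(\M)$. For
$\zeta\in\Diff(\M)$, put $V_\zeta f=f\circ\zeta^{-1}$ and
$\|\zeta\|_\infty=\sup_x r(x,\zeta(x))=\|\zeta^{-1}\|_\infty$. A norm with no subscript is the
operator norm on $\Lb^2(\M)$, and $\|\{f_i\}\|_{2,2}^2=\sum_i\|f_i\|_2^2$. Bounds may be
infinite, with $0\cdot\infty=0$. By compactness, we may fix $\kappa\geq0$ such that
$\Ric(v,v)\geq-\kappa|v|^2$ for all tangent vectors $v$, and we set
\[
L=2\sqrt{1+\kappa/\lambda_1}.
\]

\section{Problem Setup}
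\label{sec:setup}

The scattering transform $S$, recalled in Section~\ref{sec:transform}, first maps a signal $f$
to a family of functions $Uf$ and then smooths each of them with a low-pass filter $g$. Suppose
that $|g(\lambda)|\leq C_0e^{-t\lambda}$ for some $C_0,t>0$. Theorem~4.2 of \citet{pwh} states
that
\begin{equation}\label{eq:goal}
\|Sf-SV_\zeta f\|_{2,2}\leq C_0\,C(\M)\,t^{-d}\,\|\zeta\|_\infty\,\|Uf\|_{2,2},
\quad\forall\,f\in\Lb^2(\M),\ \zeta\in\Isom(\M),
\end{equation}
where, here and below, $C(\M)$ depends on $\M$ alone.

The difficulty lies in the factor $\|\zeta\|_\infty$. The displacement of $\zeta$ controls
$u-V_\zeta u$ in the supremum norm, since integrating along a minimizing geodesic gives
\begin{equation}\label{eq:mvt}
\|u-V_\zeta u\|_\infty\leq\|\zeta\|_\infty\|\nabla u\|_\infty
\end{equation}
for all smooth $u$ and all $\zeta\in\Diff(\M)$. However, \eqref{eq:goal} concerns $\Lb^2$
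norms. We will avoid comparing the two norms by applying \eqref{eq:mvt} only to functions $u$
for which $u-V_\zeta u$ is a multiple of $u$.

\section{Spectral Integral Operators}
\label{sec:ops}

A bounded function $\eta:\Lambda\to\mathbb{R}$ determines the \emph{spectral integral operator}
\[
T_\eta f=\sum_{\lambda\in\Lambda}\eta(\lambda)\,\pi_\lambda f,
\]
whose norm is $\|\eta\|_\infty=\sup_k|\eta(\lambda_k)|$. On the circle these operators are
convolutions, and the complex exponentials diagonalize them together with the rotations. A
general manifold has such a basis for each isometry separately, which is all that we need.

\begin{proposition}\label{prop:diag}
For each $\zeta\in\Isom(\M)$, there are an orthonormal basis $\{\varphi_k\}_{k\geq0}$ of
$\Lb^2(\M)$ and complex numbers $\omega_k$ such that
\[
-\Delta\varphi_k=\lambda_k\varphi_k\quad\text{and}\quad V_\zeta\varphi_k=\omega_k\varphi_k.
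\]
In particular, $V_\zeta$ commutes with every $T_\eta$.
\end{proposition}

\begin{proof}
An isometry preserves the volume measure and the Laplacian. Hence $V_\zeta$ restricts to a
unitary map of each finite-dimensional space $E_\lambda$, and such a map has an orthonormal
basis of eigenvectors.
\end{proof}

\section{The Geometric Scattering Transform}
\label{sec:transform}

Let $g$ and $h_\gamma$, $\gamma\in\Gamma$, be bounded real functions on $\Lambda$, with
$\Gamma$ countable. \citet{pwh} take $g$ to be low-pass and the $h_\gamma$ to be high-pass, and
they impose a Littlewood--Paley condition; we will not use these restrictions. Put
$U_\gamma f=|T_{h_\gamma}f|$. For a path $\vec\gamma=(\gamma_1,\ldots,\gamma_n)$ of length
$n\geq0$, put
\[
U_{\vec\gamma}f=U_{\gamma_n}\cdots U_{\gamma_1}f
\quad\text{and}\quad
S_{\vec\gamma}f=T_gU_{\vec\gamma}f,
\]
where $U_{\vec\gamma}f=f$ if $n=0$. The families $Uf=\{U_{\vec\gamma}f\}$ and
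$Sf=\{S_{\vec\gamma}f\}$, indexed by all finite paths, are the \emph{scattering propagator} and
the \emph{geometric scattering transform} of $f$.

\begin{theorem}\label{thm:main}
For all $\zeta\in\Isom(\M)$ and $f\in\Lb^2(\M)$,
\begin{equation}\label{eq:main}
\|Sf-SV_\zeta f\|_{2,2}\leq
L\Big(\sup_{k\geq1}\sqrt{\lambda_k}\,|g(\lambda_k)|\Big)\|\zeta\|_\infty\|Uf\|_{2,2}.
\end{equation}
In particular, if $|g(\lambda)|\leq C_0e^{-t\lambda}$ with $t>0$, then \eqref{eq:goal} holds
with $C(\M)=L\,d!\,\lambda_1^{1/2-d}$.
\end{theorem}

\begin{proof}
Take $\varphi_k$ and $\omega_k$ from Proposition~\ref{prop:diag}. By \eqref{eq:mvt} and
Lemma~\ref{lem:grad} below,
\[
|1-\omega_k|\,\|\varphi_k\|_\infty=\|\varphi_k-V_\zeta\varphi_k\|_\infty
\leq\|\zeta\|_\infty\|\nabla\varphi_k\|_\infty
\leq L\sqrt{\lambda_k}\,\|\zeta\|_\infty\|\varphi_k\|_\infty.
\]
The factor $\|\varphi_k\|_\infty$ cancels, leaving
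\begin{equation}\label{eq:phase}
|1-\omega_k|\leq L\sqrt{\lambda_k}\,\|\zeta\|_\infty.
\end{equation}
Since $V_\zeta$ commutes with each $T_{h_\gamma}$ and with the modulus, we have
\[
S_{\vec\gamma}f-S_{\vec\gamma}V_\zeta f=T_g(I-V_\zeta)U_{\vec\gamma}f.
\]
The operator $T_g(I-V_\zeta)$ is diagonal in the orthonormal basis $\{\varphi_k\}$, so its norm
is $\sup_k|g(\lambda_k)|\,|1-\omega_k|$. Inserting \eqref{eq:phase} and summing squares over
$\vec\gamma$ proves \eqref{eq:main}. For the last assertion, $e^{-s}\leq d!\,s^{-d}$ gives
\[
\sqrt{\lambda_k}\,e^{-t\lambda_k}\leq d!\,\lambda_k^{1/2-d}\,t^{-d}
\leq d!\,\lambda_1^{1/2-d}\,t^{-d},\quad\forall\,k\geq1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:grad}
If $\lambda\in\Lambda$ and $\varphi\in E_\lambda$, then
$\|\nabla\varphi\|_\infty\leq L\sqrt{\lambda}\,\|\varphi\|_\infty$.
\end{lemma}

The lemma follows by examining a maximum point of
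$|\nabla\varphi|^2+2(\lambda+\kappa)|\varphi|^2$. Appendix~\ref{app:grad} contains the
computation.

\begin{remark}
The bound \eqref{eq:main} improves on the rate $t^{-d}$ at both small and large scales. Indeed,
$\sqrt{\lambda}\,e^{-t\lambda/2}\leq(et)^{-1/2}$ for all $\lambda\geq0$, so the factor
$C(\M)t^{-d}$ in \eqref{eq:goal} may be replaced by $L(et)^{-1/2}e^{-t\lambda_1/2}$. The power
of $\lambda_k$ in \eqref{eq:phase} cannot be lowered in general. On the unit circle, rotation
by $\theta$ multiplies $e^{inx}$, whose eigenvalue is $n^2$, by $e^{-in\theta}$, and
$|1-e^{-in\theta}|/|\theta|\to|n|$ as $\theta\to0$.
\end{remark}

\section{Stability to Diffeomorphisms}
\label{sec:stability}

For a general $\zeta\in\Diff(\M)$, the commutator $[T_\eta,V_\zeta]=T_\eta V_\zeta-V_\zeta T_\eta$
need not vanish. \citet{pwh} bound it by means of three measures of distortion. With
$J=|\det D\zeta|$, these are
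\begin{gather*}
A_1(\zeta)=\sup_{x\neq y}\left|\frac{r(\zeta(x),\zeta(y))}{r(x,y)}-1\right|,\qquad
A_2(\zeta)=\|J-1\|_\infty\|1/J\|_\infty,\\
A_3(\zeta)=\inf_{\sigma\in\Isom(\M)}\|\sigma^{-1}\circ\zeta\|_\infty.
\end{gather*}

\begin{theorem}\label{thm:A3}
For every spectral integral operator $T_\eta$ and every $\zeta\in\Diff(\M)$,
\[
\|[T_\eta,V_\zeta]\|\leq\|\eta\|_\infty A_2(\zeta)
+C(\M)\,A_3(\zeta)\sum_{k}|\eta(\lambda_k)|\,\lambda_k^{d/2}.
\]
\end{theorem}

Recall that $\M$ is \emph{two-point homogeneous} if, whenever $r(x,y)=r(x',y')$, some isometry
sends $x$ to $x'$ and $y$ to $y'$.

\begin{theorem}\label{thm:A1}
Let $\M$ be two-point homogeneous. For every spectral integral operator $T_\eta$ and every
$\zeta\in\Diff(\M)$,
\[
\|[T_\eta,V_\zeta]\|\leq\|\eta\|_\infty A_2(\zeta)
+L\,\diam(\M)\,A_1(\zeta)\sum_{k}|\eta(\lambda_k)|\,\lambda_k^{1/2}.
\]
\end{theorem}

These results contain Theorems~5.1 and~5.2 of \citet{pwh}, because
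$\|\eta\|_\infty\leq(\sum_k\eta(\lambda_k)^2)^{1/2}$ and
$\lambda_k^{1/2}\leq\lambda_1^{(1-d)/4}\lambda_k^{(d+1)/4}$. (The sums there are printed with
$\eta(\lambda_k)$, which must be read as $|\eta(\lambda_k)|$ if $\eta$ takes negative values.)
We deduce the two theorems in Appendices~\ref{app:A3} and~\ref{app:A1} from the following
lemmas, which are proved in Appendices~\ref{app:split} and~\ref{app:sup}. The first separates
the Jacobian from the motion of the kernel, following the idea of \citet{pwh}. The second is a
consequence of Lemma~\ref{lem:grad}, and it takes the place of the local Weyl law.

From now on, $\{\varphi_k\}$ is any orthonormal eigenbasis of $-\Delta$, and
$K^{(\lambda)}(x,y)=\sum_{\lambda_k=\lambda}\varphi_k(x)\overline{\varphi_k(y)}$. This is the
kernel of $\pi_\lambda$, so it does not depend on the basis.

\begin{lemma}\label{lem:split}
For $\zeta\in\Diff(\M)$, let $D_\lambda(\zeta)$ be the $\Lb^2(\M\times\M)$ norm of
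$K^{(\lambda)}(x,\zeta(y))-K^{(\lambda)}(\zeta^{-1}(x),y)$. Then
\[
\|[T_\eta,V_\zeta]\|\leq\|\eta\|_\infty A_2(\zeta)
+\sum_{\lambda\in\Lambda}|\eta(\lambda)|\,D_\lambda(\zeta).
\]
\end{lemma}

\begin{lemma}\label{lem:sup}
For all $k\geq0$, we have $\|\nabla\varphi_k\|_\infty\leq C(\M)\lambda_k^{d/2}$.
\end{lemma}

\section{Conclusion}

The isometry invariance of geometric scattering has the same explanation as its Euclidean
counterpart. In a suitable Fourier basis, a rigid motion changes each mode by a phase, and that
change is at most a constant times the displacement times the frequency. On a manifold this is
inequality \eqref{eq:phase}. It gives the invariance theorem with a constant determined by the
dimension, the spectral gap, and a lower Ricci bound, without any information on the size of
the eigenfunctions or the distribution of the higher eigenvalues.

\begin{thebibliography}{99}

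\bibitem[Arnaudon et~al.(2020)]{atw}
M.~Arnaudon, A.~Thalmaier, and F.-Y. Wang.
Gradient estimates on Dirichlet and Neumann eigenfunctions.
\emph{International Mathematics Research Notices}, 2020(20):7279--7305, 2020.
Numbering as in arXiv:1710.10832.

\bibitem[B\'erard et~al.(1994)]{bbg}
P.~B\'erard, G.~Besson, and S.~Gallot.
Embedding Riemannian manifolds by their heat kernel.
\emph{Geometric and Functional Analysis}, 4(4):373--398, 1994.

\bibitem[Bronstein et~al.(2017)]{bronstein}
M.~M. Bronstein, J.~Bruna, Y.~LeCun, A.~Szlam, and P.~Vandergheynst.
Geometric deep learning: Going beyond Euclidean data.
\emph{IEEE Signal Processing Magazine}, 34(4):18--42, 2017.

\bibitem[Chew et~al.(2022)]{chew}
J.~Chew, M.~Hirn, S.~Krishnaswamy, D.~Needell, M.~Perlmutter, H.~Steach, S.~Viswanath, and
H.-T. Wu.
Geometric scattering on measure spaces. arXiv:2208.08561, 2022.

\bibitem[Chua and Yang(2024)]{chua}
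A.~Chua and Y.~Yang.
Generalizing geometric nonwindowed scattering transforms on compact Riemannian manifolds.
arXiv:2402.10771, 2024.

\bibitem[Gama et~al.(2018)]{gama}
F.~Gama, A.~Ribeiro, and J.~Bruna.
Diffusion scattering transforms on graphs. arXiv:1806.08829, 2018.

\bibitem[Gao et~al.(2018)]{gao}
F.~Gao, G.~Wolf, and M.~Hirn.
Graph classification with geometric scattering. arXiv:1810.03068, 2018.

\bibitem[H\"ormander(1968)]{hormander}
L.~H\"ormander.
The spectral function of an elliptic operator.
\emph{Acta Mathematica}, 121:193--218, 1968.

\bibitem[Kr\"oger(1992)]{kroger}
P.~Kr\"oger.
On the spectral gap for compact manifolds.
\emph{Journal of Differential Geometry}, 36(2):315--330, 1992.

\bibitem[Li and Yau(1980)]{liyau}
P.~Li and S.-T. Yau.
Estimates of eigenvalues of a compact Riemannian manifold.
In \emph{Geometry of the Laplace Operator}, Proceedings of Symposia in Pure Mathematics 36,
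pages 205--239. American Mathematical Society, 1980.

\bibitem[Mallat(2012)]{mallat}
S.~Mallat.
Group invariant scattering.
\emph{Communications on Pure and Applied Mathematics}, 65(10):1331--1398, 2012.

\bibitem[Perlmutter et~al.(2018)]{pwh}
M.~Perlmutter, G.~Wolf, and M.~Hirn.
Geometric scattering on manifolds. arXiv:1812.06968, 2018.

\bibitem[Perlmutter et~al.(2020)]{pgwh}
M.~Perlmutter, F.~Gao, G.~Wolf, and M.~Hirn.
Geometric wavelet scattering networks on compact Riemannian manifolds.
In \emph{Mathematical and Scientific Machine Learning}, PMLR 107, pages 570--604, 2020.

\bibitem[Petersen(2016)]{petersen}
P.~Petersen.
\emph{Riemannian Geometry}. Springer, third edition, 2016.

\bibitem[Shi and Xu(2010)]{shixu}
Y.~Shi and B.~Xu.
Gradient estimate of an eigenfunction on a compact Riemannian manifold without boundary.
\emph{Annals of Global Analysis and Geometry}, 38:21--26, 2010.

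\bibitem[Zou and Lerman(2018)]{zou}
D.~Zou and G.~Lerman.
Graph convolutional neural networks via scattering. arXiv:1804.00099, 2018.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:grad}}
\label{app:grad}

Bochner's identity \citep[see, e.g.,][Chapter~9]{petersen} is the pointwise formula
\[
\tfrac12\Delta|\nabla u|^2
=|\nabla^2u|^2+\langle\nabla u,\nabla\Delta u\rangle+\Ric(\nabla u,\nabla u)
\]
for smooth real $u$. If $\lambda=0$, then $\varphi$ is constant, so let $\lambda\geq\lambda_1$
and put $a=\lambda+\kappa>0$. Apply this identity and the product rule to the real and
imaginary parts of $\varphi$, and add the results. We obtain
\[
\tfrac12\Delta|\nabla\varphi|^2\geq-a|\nabla\varphi|^2
\quad\text{and}\quad
\tfrac12\Delta|\varphi|^2=|\nabla\varphi|^2-\lambda|\varphi|^2
\geq|\nabla\varphi|^2-a|\varphi|^2.
\]
Therefore $P=|\nabla\varphi|^2+2a|\varphi|^2$ satisfies
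\[
\tfrac12\Delta P\geq a|\nabla\varphi|^2-2a^2|\varphi|^2=a\left(P-4a|\varphi|^2\right).
\]
At a maximum point of $P$ we have $\Delta P\leq0$, and so
\[
\|\nabla\varphi\|_\infty^2\leq\max P\leq4a\|\varphi\|_\infty^2
\leq L^2\lambda\|\varphi\|_\infty^2.
\]
This is the claimed bound. \qed

\section{Proof of Theorem \ref{thm:A3}}
\label{app:A3}

Let $\sigma\in\Isom(\M)$ and $\xi=\sigma^{-1}\circ\zeta$. Then $A_2(\xi)=A_2(\zeta)$, and
Proposition~\ref{prop:diag} gives $[T_\eta,V_\zeta]=V_\sigma[T_\eta,V_\xi]$, so the two
commutators have equal norms. The function whose norm is $D_\lambda(\xi)$ can be written as
\[
\sum_{\lambda_k=\lambda}\Big(
\varphi_k(x)\,\overline{[\varphi_k(\xi(y))-\varphi_k(y)]}
+[\varphi_k(x)-\varphi_k(\xi^{-1}(x))]\,\overline{\varphi_k(y)}\Big).
\]
Since $\|\varphi_k\|_2=1$, inequality \eqref{eq:mvt} and Lemma~\ref{lem:sup} yield
\[
D_\lambda(\xi)\leq2\sqrt{\vol(\M)}\,\|\xi\|_\infty
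\sum_{\lambda_k=\lambda}\|\nabla\varphi_k\|_\infty
\leq C(\M)\,\|\xi\|_\infty\,m(\lambda)\lambda^{d/2}.
\]
Now apply Lemma~\ref{lem:split} to $\xi$ and take the infimum over $\sigma$, which is attained
by the Arzel\`a--Ascoli theorem. \qed

\section{Proof of Theorem \ref{thm:A1}}
\label{app:A1}

Composition with an isometry $\sigma$ takes one orthonormal basis of $E_\lambda$ to another, so
$K^{(\lambda)}(\sigma(x),\sigma(y))=K^{(\lambda)}(x,y)$. By two-point homogeneity,
$K^{(\lambda)}(x,y)=F(r(x,y))$ for a function $F$ on $[0,\diam(\M)]$. Integrating over the
diagonal gives $F(0)=m(\lambda)/\vol(\M)$, and the Cauchy--Schwarz inequality gives
$|K^{(\lambda)}|\leq F(0)$.

Let $c$ be a unit speed minimizing geodesic of length $\diam(\M)$, so that
$F(s)=K^{(\lambda)}(c(s),c(0))$. Since $K^{(\lambda)}(\cdot,c(0))\in E_\lambda$,
Lemma~\ref{lem:grad} shows that $|F'|\leq L\sqrt\lambda\,m(\lambda)/\vol(\M)$. The definition
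of $A_1$, applied to the points $\zeta^{-1}(x)$ and $y$, gives
\[
|r(x,\zeta(y))-r(\zeta^{-1}(x),y)|\leq A_1(\zeta)\,\diam(\M).
\]
Hence $D_\lambda(\zeta)\leq L\,\diam(\M)\,A_1(\zeta)\,m(\lambda)\sqrt\lambda$, and
Lemma~\ref{lem:split} finishes the proof. \qed

\section{Proof of Lemma \ref{lem:split}}
\label{app:split}

Put $Wf=V_\zeta(f/J)$. The mean of $J$ over $\M$ is one, so $\|1/J\|_\infty\geq1$. A change of
variables therefore gives
\[
\|(V_\zeta-W)f\|_2^2=\int_\M\frac{(J-1)^2}{J}\,|f|^2\leq A_2(\zeta)^2\|f\|_2^2.
\]
The same change of variables shows that $\pi_\lambda W$ has kernel $K^{(\lambda)}(x,\zeta(y))$.
As $V_\zeta\pi_\lambda$ has kernel $K^{(\lambda)}(\zeta^{-1}(x),y)$, the Cauchy--Schwarz
inequality gives $\|\pi_\lambda W-V_\zeta\pi_\lambda\|\leq D_\lambda(\zeta)$. It remains to take
norms in the identity
\[
[T_\eta,V_\zeta]f=T_\eta(V_\zeta-W)f
+\sum_{\lambda\in\Lambda}\eta(\lambda)(\pi_\lambda W-V_\zeta\pi_\lambda)f,
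\]
where the series converges in $\Lb^2(\M)$ because $\eta$, $W$, and $V_\zeta$ are bounded. \qed

\section{Proof of Lemma \ref{lem:sup}}
\label{app:sup}

We may assume that $k\geq1$. If $d=1$, then $\M$ is a circle and $\varphi_k$ is a normalized
combination of two exponentials. Thus $\|\varphi_k\|_\infty^2\leq2/\vol(\M)$, and
Lemma~\ref{lem:grad} gives the claim.

Let $d\geq2$ and $\rho=(2L\sqrt{\lambda_k})^{-1}$. By Lemma~\ref{lem:grad}, we have
$|\varphi_k|\geq\frac12\|\varphi_k\|_\infty$ on the ball of radius $\rho$ about a maximum point
of $|\varphi_k|$. Since $\M$ is compact and $\rho\leq(2L\sqrt{\lambda_1})^{-1}$, this ball has
volume at least $\rho^d/C(\M)$. The normalization $\|\varphi_k\|_2=1$ then forces
$\|\varphi_k\|_\infty\leq C(\M)\lambda_k^{d/4}$. A second use of Lemma~\ref{lem:grad} gives
$\|\nabla\varphi_k\|_\infty\leq C(\M)\lambda_k^{(d+2)/4}$. This suffices, because
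$(d+2)/4\leq d/2$ and $\lambda_k\geq\lambda_1$. \qed

\end{document}
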